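# Turing meets Banach: The Geometry of Computable Zero-Error Classification with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract—** Boche, Böck, Speidel and Fitzek showed that no algorithm turns programs for two probability densities into a hyperplane separating their supports. We determine in which feature spaces zero-error classifiers nevertheless exist and can be trained. The data are bounded computable sequences in a separable Banach space $X$, linearly separable with positive margin, and classifiers must halt on every input. Computability refers to a *platform*: an equivalent norm, a generating sequence and an oracle. We prove that computable zero-error classifiers exist on all platforms if and only if $X$ contains no copy of $\ell_1$. Computable separating hyperplanes exist on all platforms if and only if $X$ is reflexive. Training can be stopped using finitely many bits of auxiliary information, their number depending only on the margin, if and only if $X$ is superreflexive. For a fixed norm and generating sequence and all sufficiently strong oracles, training can be made to stabilize if and only if $X^*$ is separable. The criteria for training are the same whether the algorithm reads samples or the program that generates them. Without any oracle, we construct a computable space isomorphic to $c_0$ and data that have a positive margin and a computable zero-error classifier, but no computable separating hyperplane.

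## I. Introduction

When an automated decision must never be wrong, three questions arise. Does a correct decision program exist? Will training arrive at one? What must be known in order to stop training?

Boche, Böck, Speidel and Fitzek [1] studied support-vector machines from this perspective. They considered an *analyzer* that receives the source code of the two class densities, and showed that it cannot compute a separating hyperplane or a non-trivial lower bound on the distance between the classes. Related limitations for deep learning appear in [2]. The data in [1] lie in a cube in $\mathbb R^N$, where a rational separating hyperplane exists whenever any separating hyperplane does. Support-vector machines, however, are commonly applied in infinite-dimensional feature spaces, where even the existence of a computable classifier is in question. The results of [1] also leave open how much auxiliary information removes the obstruction, and whether source code is more useful than samples.

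We answer these questions for separable Banach feature spaces. Each answer is a classical geometric property. The central result is a characterization of reflexivity by computable separating hyperplanes.

The closest work in computable analysis concerns the Hahn–Banach theorem. Bishop [3] separates convex sets constructively under a locatedness assumption, which supplies distance information of the kind that [1] shows to be unavailable. Exact extension and separation theorems are known to be non-effective in suitably constructed examples [4]–[6]. To our knowledge, the spaces in which separation with a margin is effective have not been identified.

In learning theory, sample complexity with a margin is governed by finite-dimensional copies of $\ell_1$ [7], [8]. Mistakes are governed by finite and infinite trees [9], [10], and online learning in Banach spaces by martingale type [11]. Computable online learning is studied in [12], [13]. Our Theorems 3 and 4 adapt these tree methods to analyzers and combine them with theorems of James and Stegall. The existence results, Theorems 1, 2 and 5, are the main contribution.

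Section II states the problem and previews the results. Sections III and IV collect preliminaries. Sections V–VIII contain the theorems and their proofs, and Section IX discusses their scope.

## II. Problem Formulation and Outline

Unless stated otherwise, $X$ is an infinite-dimensional separable real Banach space.

**Definition 1.** A *presentation* of $X$ consists of an equivalent norm $\|\cdot\|$ and a linearly independent sequence $(e_m)$ with dense span. Finite rational combinations of the $e_m$ are *rational points*. A *platform* is a presentation together with an oracle $Z\subseteq\mathbb N$ that computes the norms of rational points. It is *digital* if $Z=\emptyset$.

On a platform, all programs may use $Z$, and "computable" is understood accordingly. A statement holds for *all sufficiently strong oracles* if it holds for every $Z$ that computes some fixed set. A *name* of $x$ is a sequence of rational points $q_k$ with $\|x-q_k\|\le 2^{-k}$. We write $B$ for the closed unit ball and
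$$\mathfrak A:=\{x\mapsto v(x)-w:\ v\in X^*,\ \|v\|\le1,\ |w|\le 1\}.$$

**Definition 2.** A *source* is a computable sequence $S=((x_n,l_n))_{n\in\mathbb N}$ in $B\times\{-1,1\}$ in which both labels occur. Its *regions* are $\mathcal D_l:=\overline{\{x_n:l_n=l\}}$. Put
$$\operatorname{mar}(F,S):=\inf_n l_nF(x_n),\qquad \gamma(S):=\max_{a\in\mathfrak A}\operatorname{mar}(a,S).$$
The source is *admissible* if $\gamma(S)>0$.

The maximum exists because $\mathfrak A$ is compact under pointwise convergence. For the same reason, $\gamma(S)\ge\gamma$ as soon as every finite part of $S$ admits margin $\gamma$.

This is the model of [1] with a feature map added. Given computable continuous densities $f_{-1},f_1$ on $\mathbb R^N$ and a computable map $\Phi:\mathbb R^N\to B$, enumerate the pairs $(\Phi(q),l)$ with $q\in\mathbb Q^N$ and $f_l(q)>0$. The result is a source with regions $\overline{\Phi(\operatorname{supp}f_l)}$.

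**Definition 3.** A *classifier* is a program that halts on every name of every $x\in B$ and returns a label. It is *$\rho$-robust* for $S$ if it returns $l$ whenever $\operatorname{dist}(x,\mathcal D_l)\le\rho$. It is *zero-error* if it is $0$-robust. A *computable separating hyperplane* is a computable pair $(v,w)\in X^*\times\mathbb R$ with $v<w$ on $\mathcal D_{-1}$ and $v>w$ on $\mathcal D_1$.

Unlike [1], we require classifiers to halt everywhere. Otherwise existence would be trivial: a program could run an admissible source until an example close to its input appeared.

A *linear classifier* $(a,\eta)$ consists of a computable affine function $a$ and a rational $\eta>0$. It returns the sign of an approximation to $a(x)$ with error less than $\eta$, where $\operatorname{sign}0:=1$. It *fits* $S$ if $\operatorname{mar}(a,S)\ge\eta$. In that case it is zero-error and provides a computable separating hyperplane.

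The next definition formalizes the two architectures in [1, Fig. 1].

**Definition 4.** A *learner* reads the labels $l_n$ and names of the $x_n$. An *analyzer* receives a program for $S$.

- Such an algorithm *stabilizes* on $S$ if, on every input representing $S$, it prints an infinite, eventually constant sequence of programs whose final value is a zero-error classifier.
- It *stops with $M$ hints at margin $\gamma$* if it takes an additional input $j\in\{0,\dots,M-1\}$ and, for every input representing a source with $\gamma(S)\ge\gamma$, some $j$ makes it halt and print a zero-error classifier.

An analyzer can simulate any learner. A hint amounts to $\log_2M$ bits of auxiliary information, in the sense of discrete advice [14]. Our results are as follows.

| Guarantee for admissible sources | Scope | Exact condition |
|---|---|---|
| A zero-error classifier exists | all platforms | $X\not\supseteq\ell_1$ |
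| Training stabilizes | fixed presentation, sufficiently strong oracles | $X^*$ separable |
| Training stabilizes | all platforms | $X$ reflexive |
| A computable separating hyperplane exists | all platforms | $X$ reflexive |
| Finitely many hints suffice at each margin | any one platform | $X$ superreflexive |

## III. Preliminaries: Banach Spaces

We use the standard duality and compactness theorems freely [15]. The notation $X\supseteq\ell_1$ means that $X$ has a subspace isomorphic to $\ell_1$. A space is *superreflexive* if all its ultrapowers are reflexive. All four conditions in the table are invariant under equivalent renorming. We also need the following facts.

**(F1)** (Rosenthal [16]) If $X\not\supseteq\ell_1$, every bounded sequence has a weakly Cauchy subsequence.

**(F2)** (James [17]) If $X$ is not superreflexive, then for all $0<\theta<1$ and $n$ there are $t_1,\dots,t_n\in B$ and functionals $v_1,\dots,v_n$ of norm at most one with $v_i(t_j)=\theta$ for $i\le j$ and $v_i(t_j)=0$ for $i>j$.

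**(F3)** (Helly) Let $v_1,\dots,v_n\in X^*$ and $c_1,\dots,c_n\in\mathbb R$ satisfy $|\sum s_ic_i|\le L\|\sum s_iv_i\|$ for all real $s_i$. For every $L'>L$ there is $x$ with $\|x\|\le L'$ and $v_i(x)=c_i$ for all $i$.

**(F4)** If $W\subseteq X^{**}$ is finite-dimensional and $x\in X$, then $\operatorname{dist}(x,W)$ is the supremum of $v(x)$ over all $v\in X^*$ of norm at most one that are annihilated by $W$.

**(F5)** If finitely many bounded functionals tend to zero along a sequence, the distance of its terms from their common kernel tends to zero. This holds because the quotient by that kernel is finite-dimensional.

## IV. Preliminaries: Computability Theory

For background, see [19], [20]. Let $(\psi_r)_{r\in\mathbb N}$ be the standard enumeration of partial computable functions from $\mathbb N$ to $\{-1,1\}$. By the recursion theorem, a program may refer to its own index.

The first lemma is Bishop's approximate extension argument [3].

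**Lemma 1.** *On every platform there is a computable sequence $(a_j)$ in $\mathfrak A$ that is dense for pointwise convergence and closed under rational convex combinations.*

*Proof.* Let $E_m:=\operatorname{span}(e_0,\dots,e_m)$. The norm of a functional on $E_m$ with rational values on the basis is computable, being a maximum over a finite-dimensional sphere. Suppose this norm is less than one. The Hahn–Banach theorem and a small perturbation give an extension to $E_{m+1}$ of the same kind, and we can find one by search. Iterating yields a computable functional of norm at most one.

Start this process from every such functional on every $E_m$. Then add all rational offsets in $[-1,1]$ and take rational convex combinations. ∎

We also treat nonlinear models. Let $\mathcal D$ be a computable metric space, with a dense sequence $(q_m)$ of rational points. Sources and classifiers in $\mathcal D$ are defined as in $B$. Identify a 1-Lipschitz function $F:\mathcal D\to[-2,2]$ with $(F(q_m))_m\in[-2,2]^{\mathbb N}$. A class $\mathfrak L$ of such functions is *effectively compact* if its complement in this cube is a computably enumerable union of basic rational open boxes.

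For such a class and a computable list of points $t_n$, signs $\tau_n$ and rationals $c_n$, the statement
$$\{F\in\mathfrak L:\ \tau_nF(t_n)\ge c_n\text{ for all }n\}=\emptyset\tag{1}$$
is semidecidable, uniformly in the list. Indeed, a violated constraint is witnessed at a nearby rational point. The complement of the set in (1) is therefore an enumerable union of boxes, and (1) holds exactly when finitely many of them cover the cube.

The class $\mathfrak A$ on $\mathcal D=B$ is effectively compact. It is defined by $|F(0)|\le1$, the Lipschitz condition, and affinity on rational points, and each violation is witnessed by finitely many values.

## V. Existence of Zero-Error Classifiers

Our first result says that infinite shattering is the only obstruction to the existence of a zero-error classifier. A class $\mathfrak L$ *shatters* a sequence $(b_i)$ *with margin* $\eta>0$ if, for every choice of signs $(\sigma_i)$, some $F\in\mathfrak L$ satisfies $\sigma_iF(b_i)\ge\eta$ for all $i$.

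**Theorem 1.** *Let $\mathfrak L$ be an effectively compact class of 1-Lipschitz functions $\mathcal D\to[-2,2]$.*

1. *Suppose $\mathfrak L$ shatters no infinite sequence with positive margin. If $S$ is a source, $F_0\in\mathfrak L$ and $0\le\rho<\operatorname{mar}(F_0,S)$, then $S$ has a $\rho$-robust classifier.*
2. *Suppose $\mathfrak L$ shatters an infinite sequence with margin $\eta>0$, and the oracle computes this sequence. Then there is a source on which some member of $\mathfrak L$ has margin at least $\eta$, but which has no zero-error classifier.*

The function $F_0$ need not be computable. The maximality argument below is related to Rosenthal's independent sequences [16] and to the proof of the nonspeedup theorem [21].

*Proof.* 1) Enlarging $\rho$ slightly, take rationals $\rho<\gamma\le\operatorname{mar}(F_0,S)$. Put
$$\eta:=(\gamma-\rho)/2,\qquad K:=\{F\in\mathfrak L:\operatorname{mar}(F,S)\ge\gamma\}.$$
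The set $K$ is compact and non-empty, so it shatters the empty sequence. If every finite sequence of rational points shattered by $K$ with margin $\eta$ could be extended to a longer one, compactness would give an infinite shattered sequence. Hence some such sequence $b_1,\dots,b_k$ cannot be extended.

For $\sigma\in\{-1,1\}^k$, the set
$$K_\sigma:=\{F\in K:\sigma_iF(b_i)\ge\eta\text{ for }i=1,\dots,k\}$$
is non-empty. By maximality, for every rational point $q$ there are $\sigma$ and a sign $\tau$ with
$$\{F\in K_\sigma:\tau F(q)\ge\eta\}=\emptyset.\tag{2}$$

The classifier stores $b_1,\dots,b_k$ and a program for $S$. On input $x$, it takes a rational point $q$ within $\eta$ of $x$, searches for $(\sigma,\tau)$ satisfying (2), and returns $-\tau$. The search halts because (2) has the form (1).

If $\operatorname{dist}(x,\mathcal D_l)\le\rho$, every $F\in K$ satisfies $lF(q)\ge\gamma-\rho-\eta=\eta$. Since $K_\sigma\neq\emptyset$, (2) forces $\tau\ne l$. The output is therefore $l$.

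2) Let $(b_i)$ be the sequence. Let $S$ enumerate $(b_i,-\psi_i(i))$ for all $i$ such that $\psi_i(i)$ is defined. Shattering provides the required member of $\mathfrak L$. A zero-error classifier, applied to computable names of the $b_i$, would give a total function $\psi_r$ with $\psi_r(r)=-\psi_r(r)$. ∎

**Theorem 2.** *If $X\not\supseteq\ell_1$, then on every platform every admissible source $S$ has a $\rho$-robust classifier for each $0\le\rho<\gamma(S)$. If $X\supseteq\ell_1$, then for every presentation and all sufficiently strong oracles, some admissible source has no zero-error classifier.*

*Proof.* By Theorem 1, it suffices to show that $\mathfrak A$ shatters an infinite sequence in $B$ with positive margin exactly when $X\supseteq\ell_1$.

Suppose $(b_i)$ is shattered with margin $\eta$, and put $d_i:=b_{2i}-b_{2i+1}$. Given finitely many scalars $\alpha_i$, label $b_{2i}$ by $\operatorname{sign}\alpha_i$ and $b_{2i+1}$ by the opposite sign. The offset cancels, and we obtain
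$$2\eta\sum|\alpha_i|\le\Big\|\sum\alpha_id_i\Big\|\le2\sum|\alpha_i|.$$
Conversely, suppose $b_i\in B$ and $\|\sum\alpha_ib_i\|\ge\eta\sum|\alpha_i|$ for all scalars. By the Hahn–Banach theorem, every assignment $b_i\mapsto\eta\sigma_i$ extends to a functional of norm at most one. ∎

Thus, in the absence of $\ell_1$, programs come arbitrarily close to the noise tolerance of the optimal hyperplane. On the standard digital platform for $\ell_1$, taking $b_i=e_i$ gives a source with margin one and no zero-error classifier.

## VI. Stopping Criteria and Auxiliary Information

We next determine when a bounded amount of auxiliary information can serve as a stopping criterion.

**Theorem 3.** *On any platform, the following are equivalent.*

1. *$X$ is superreflexive.*
2. *For every $\gamma>0$, some learner stops with finitely many hints at margin $\gamma$.*
3. *For every $\gamma>0$, some analyzer stops with finitely many hints at margin $\gamma$.*

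*The learner can be chosen to print linear classifiers.*

For lower bounds we use Littlestone's trees [9]. A *$\gamma$-tree of depth $m\le\infty$* assigns a rational point $b_\sigma\in B$ to each finite sign string of length less than $m$. For each finite string $\sigma$ of length at most $m$, the examples
$$P_\sigma:=\{(b_{\sigma_1\cdots\sigma_{i-1}},\sigma_i):1\le i\le|\sigma|\}$$
must admit a member of $\mathfrak A$ with margin at least $\gamma$.

**Lemma 2.** *If there is a $\gamma$-tree of depth $M+2$, no analyzer stops with $M$ hints at margin $\gamma$. If there is a computable $\gamma$-tree of infinite depth, no analyzer stabilizes on all sources with $\gamma(S)\ge\gamma$.*

*Proof.* Fix an analyzer. By the recursion theorem, we may define a source that knows its own program $e$. It keeps a current string $\sigma$, initially $(1,-1)$, and emits the examples in $P_\sigma$, with repetitions while it waits. In the background it runs a search, specified below. When the search returns a label $\tau$, the source appends $-\tau$ to $\sigma$, emits the new example, and starts the next search. Whatever the analyzer does, this is a source with $\gamma(S)\ge\gamma$.

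For the first claim, the search treats all hints not yet discarded in parallel. For each, it runs the analyzer on $e$ and then runs the printed program on the constant name of $b_\sigma$. It returns the first label obtained and discards the corresponding hint. A discarded hint yields a program that misclassifies an example. A successful hint is therefore never discarded, and it makes every search terminate. But after $M$ searches all hints are discarded, a contradiction.

For the second claim, the search runs the analyzer on $e$. In parallel for all $n\ge|\sigma|$, it runs the $n$th printed program on $b_\sigma$, and returns the first label obtained. Suppose the output equals a fixed classifier from position $n_0$ on. Then every search terminates, and every example added once $|\sigma|\ge n_0$ is misclassified by that classifier. ∎

*Proof of Theorem 3.* The implication 2) ⇒ 3) holds by simulation.

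3) ⇒ 1). Suppose $X$ is not superreflexive. Apply (F2) with $\theta=3/4$ and $n=2^m$. Replace each $t_j$ by a rational point of $B$ within distance $1/8$. The function $v_i-3/8$ then has margin at least $1/4$ for the labeling that is positive exactly when $j\ge i$. Binary search for $i$ gives a $1/4$-tree of depth $m$. Since $m$ is arbitrary, Lemma 2 contradicts 3).

1) ⇒ 2). Fix rationals $0<\eta<\beta<\gamma$. Fix a computable list $(\mu^{(n)})$ of all finitely supported rational probability vectors on $\mathbb N$, with repetitions allowed, such that $\mu^{(n)}$ is supported in $\{0,\dots,n\}$.

The learner works in rounds $n=0,1,\dots$. At the start of round $n$ it has stored examples $(\xi_j,\lambda_j)$ for $j<n$. It then does the following.

- It finds a function $c_n$ in the sequence of Lemma 1 with $\lambda_jc_n(\xi_j)>\beta$ for all $j<n$. One exists because $\gamma(S)>\beta$.
- It forms $h_n:=\sum_i\mu_i^{(n)}c_i$.
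- It searches the source for an example $(x,l)$ with $lh_n(x)<\eta$. If it finds one, it stores it as $(\xi_n,\lambda_n)$ and completes the round.

Given hint $j$, it halts as soon as $h_j$ is formed and prints $(h_j,\eta)$. If round $j$ would begin but never be completed, this classifier fits $S$. It remains to bound the number of completed rounds over all inputs with $\gamma(S)\ge\gamma$.

Suppose that for every $k$ some run completes $k$ rounds. Take limits of these runs along a free ultrafilter. In the corresponding ultrapower $Y$ of $X$ we obtain points $\hat\xi_j$ in the unit ball, signs $\hat\lambda_j$, and a bounded sequence of affine functions $\hat c_i\in Y^*\oplus\mathbb R$ with
$$\hat\lambda_j\hat c_i(\hat\xi_j)\ge\beta\quad(j<i),\qquad \hat\lambda_n\sum_i\mu_i^{(n)}\hat c_i(\hat\xi_n)\le\eta\quad(n\in\mathbb N).\tag{3}$$
Since $Y$ is reflexive, $(\hat c_i)$ has a weak cluster point $\hat c$. It satisfies $\hat\lambda_j\hat c(\hat\xi_j)\ge\beta$ for every $j$. By Mazur's theorem, some rational convex combination of the $\hat c_i$ differs from $\hat c$ by less than $\beta-\eta$, uniformly on the unit ball. Its coefficient vector is $\mu^{(n)}$ for some $n$. This contradicts the second inequality in (3). ∎

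In Hilbert spaces, classical mistake bounds [9], [22] determine the number of bits up to an additive constant. Our definitions and Lemma 2 apply unchanged in finite dimension.

**Corollary 1.** *On the standard digital platforms, the least number of bits needed at rational margin $0<\gamma\le1/8$, by learners or by analyzers, is $2\log_2(1/\gamma)+O(1)$ in $\ell_2$ and $\log_2\log_2(1/\gamma)+O_N(1)$ in Euclidean $\mathbb R^N$.*

*Proof.* In $\ell_2$, the points $b_\sigma=e_{|\sigma|}$ form a $\gamma$-tree of depth $\lfloor\gamma^{-2}\rfloor$. In $\mathbb R^N$, bisection of a diameter gives depth $\lfloor\log_2(1/\gamma)\rfloor$. Lemma 2 yields the lower bounds.

For the upper bounds, the hint is the total number of updates. In $\ell_2$, start from $h=0\in\ell_2\oplus\mathbb R$ and add $l(x,1)$ whenever an example with $lh(x)<1$ is found. Each update increases $\|h\|^2$ by at most $4$. It increases the inner product with an optimal member of $\mathfrak A$, whose norm is at most $\sqrt2$, by at least $\gamma$. Hence there are at most $8/\gamma^2$ updates.

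In $\mathbb R^N$, take a rational $\gamma/2$-net of $\mathfrak A$ for the supremum norm on $B$, of size at most $(17/\gamma)^{N+1}$. Whenever an example is found on which at least half of the remaining functions satisfy $la(x)<\gamma/4$, discard the functions found to do so. A function of margin at least $\gamma/2$ is never discarded, so there are at most $(N+1)\log_2(17/\gamma)$ updates. Afterwards, the pointwise median of the remaining functions has margin at least $\gamma/4$ and gives a zero-error classifier. ∎

## VII. Stabilization of Training

Without auxiliary information, one may still ask that training eventually stop changing its output.

**Theorem 4.** *Fix a presentation of $X$. If $X^*$ is separable, then for all sufficiently strong oracles some learner stabilizes on every admissible source. If $X^*$ is not separable, then for all sufficiently strong oracles no analyzer does so.*

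The positive part uses identification by enumeration [23].

**Lemma 3.** *Suppose a computable sequence $(a_j)$ is dense in $\mathfrak A$ for the supremum norm on $B$. Then some learner stabilizes on every admissible source, and its final output is a linear classifier that fits the source.*

*Proof.* List all pairs $(a_j,\eta)$ with rational $\eta>0$. Print the current pair repeatedly while searching for an example with $la_j(x)<\eta$. Move to the next pair when one is found. By density some pair fits the source, and the learner settles on the first such pair. ∎

*Proof of Theorem 4.* If $X^*$ is separable, every sufficiently strong oracle computes a sequence as in Lemma 3.

Otherwise we build a tree, following the idea of Stegall [24]. By transfinite induction and Riesz's lemma, choose unit functionals $(v_\alpha)_{\alpha<\omega_1}$, each at distance greater than $1/2$ from the closed span of its predecessors. The dual ball is weak\* second countable. After deleting countably many members, we obtain a set $\Gamma$ all of whose non-empty relatively weak\* open subsets are uncountable.

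Let $v,v'\in\Gamma$, with $v$ chosen later than $v'$. Then $|s|\le2\|sv+tv'\|$, and hence $|t|\le3\|sv+tv'\|$. By (F3), some $x$ of norm at most $6$ satisfies $v(x)=1$ and $v'(x)=-1$. Thus some rational $b\in B$ satisfies $v(b)>1/7$ and $v'(b)<-1/7$.

Start with $\Gamma_\emptyset:=\Gamma$. Given a non-empty relatively open set $\Gamma_\sigma$, choose such a point $b_\sigma$ for two of its members, and put
$$\Gamma_{\sigma\tau}:=\{v\in\Gamma_\sigma:\tau v(b_\sigma)>1/7\}\qquad(\tau=\pm1).$$
Both sets are non-empty and relatively open. This gives a $1/7$-tree of infinite depth, and Lemma 2 applies to every oracle that computes the tree and the presentation. ∎

## VIII. Computable Separating Hyperplanes Characterize Reflexivity

The classifiers of Theorem 2 are in general nonlinear. Our main result determines when hyperplanes suffice. It also determines when stabilization holds independently of the platform.

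**Theorem 5.** *The following are equivalent.*

1. *$X$ is reflexive.*
2. *On every platform, some learner stabilizes on every admissible source, with a fitting linear classifier as its final output.*
3. *On every platform, some analyzer stabilizes on every admissible source.*
4. *On every platform, every admissible source has a computable separating hyperplane.*

The difficult case is a non-reflexive space without $\ell_1$. There, Theorem 2 rules out any argument that encodes computably inseparable sets in the labels. We instead shear the coordinates of $X$ by an uncomputable linear map, and show that an equivalent norm is still computable in the new coordinates. The next lemma supplies that norm.

**Lemma 4.** *Let $V$ be a real vector space with basis $(u_m)_{m\in\mathbb N}$, and let $p$ be a norm on $V$ that is uniformly computable from above on rational combinations of the basis. Let $(g_j)$ be linear functionals such that $g_j(u_m)$ is uniformly computable and, for some constant $L$,*
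$$2p(u)\le\sup_j|g_j(u)|\le Lp(u)\qquad(u\in V).$$
*Then some norm between $p$ and $Lp$ is computable on rational combinations of the basis.*

*Proof.* Let $G$ be the set of finite rational combinations $\sum\alpha_jg_j$ with $\sum|\alpha_j|\le1$. For finite non-empty $H\subset G$, put $N_H:=\max_{g\in H}|g|$. Let $V_m:=\operatorname{span}(u_0,\dots,u_m)$, and write $N<_mN'$ for strict inequality on $V_m\setminus\{0\}$. We compute finite sets $H_m\subset G$ with
$$p<_mN_{H_m},\qquad N_{H_m}<_{m-1}N_{H_{m-1}},\tag{4}$$
where the second condition is omitted for $m=0$.

Suppose $H_{m-1}$ has been found. By compactness of the sphere of $V_{m-1}$, there is $1<\lambda'\le2$ with $\lambda'p<_{m-1}N_{H_{m-1}}$. For $m=0$, take $\lambda'=2$. Choose $1<\lambda<\lambda'$. By the bipolar theorem, the closure of $G|_{V_m}$ contains every functional on $V_m$ dominated by $2p$. Approximating a fine finite net of the functionals dominated by $\lambda p$ gives a finite $H\subset G$ with $p<_mN_H<_m\lambda'p$. Hence (4) has a solution.

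Both conditions in (4) are semidecidable. On the coordinate sphere, all functions involved have computable Lipschitz bounds, so a strict inequality is certified on a sufficiently fine rational net. Only upper bounds for $p$ are needed. We can therefore find $H_m$ by search.

Set $N:=\sup_mN_{H_m}$. Then $p\le N\le Lp$. For $u\in V_k$, the second condition in (4) gives $N(u)=\max_{m\le k}N_{H_m}(u)$, so $N$ is computable. ∎

The geometric ingredient is the following system of vectors and functionals. Using the kernel of an element of $X^{**}\setminus X$ as a norming subspace is classical in renorming theory; compare [25].

**Lemma 5.** *Let $(X,|\cdot|)$ be non-reflexive with $X\not\supseteq\ell_1$. There are a dense subspace $V$ of countable dimension, bounded sequences $(y_i),(z_n)$ in $V$, bounded sequences $(k_i),(g_j)$ in $X^*$, and $v_*\in X^*$ such that:*

- **(G1)** *$v_*(z_n)\ge1$, $v_*(y_i)=0$, and $y_i\to0$ weakly;*
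- **(G2)** *$k_i(y_i)=1$, $k_i(y_j)=0$ for $j\ne i$, and $k_i(z_n)=0$ for all $i,n$;*
- **(G3)** *each $u\in V$ satisfies $k_i(u)=0$ for all but finitely many $i$;*
- **(G4)** *$\sup_j|g_j(x)|\ge|x|$ for all $x\in X$, and $g_j(z_n)=0$ for $n\ge j$.*

*Proof.* By the Eberlein–Šmulian theorem and (F1), some bounded sequence $(\zeta_n)$ converges weak\* to an element $\varphi\in X^{**}\setminus X$. It is not norm Cauchy, so normalized differences of its terms give a weakly null sequence $(d_n)$ of unit vectors. Choose $v_*$ with $\varphi(v_*)=2$.

The projection $X\oplus\mathbb R\varphi\to X$ is bounded. Hence $\operatorname{dist}(x,\mathbb R\varphi)\ge c|x|$ for some $c>0$ and all $x\in X$. By (F4) and separability, there is a bounded sequence $(g_j)$ in $\ker\varphi$ with $\sup_j|g_j(x)|\ge|x|$.

For every finite-dimensional $W\subset X^{**}$,
$$\liminf_n\operatorname{dist}(d_n,W)\ge1/2.\tag{5}$$
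Otherwise, compactness gives $\xi\in W$ and $\theta<1/2$ with $|d_n-\xi|\le\theta$ along a subsequence. Weak lower semicontinuity yields $|\xi|\le\theta$, contradicting $|d_n|=1$.

Let $(t_m)$ be dense in $X$. We choose $z_i$, $y_i$ and $k_i\in\ker\varphi$ recursively.

- By (F5), choose $z_i$ in the common kernel of $g_0,\dots,g_i,k_0,\dots,k_{i-1}$, within $2^{-i}$ of some $\zeta_n$, and with $v_*(z_i)\ge1$.
- Put $W_i:=\operatorname{span}(\varphi,t_0,\dots,t_i,z_0,\dots,z_i,y_0,\dots,y_{i-1})$. By (F5) and (5), choose $y_i$ in the common kernel of $v_*,k_0,\dots,k_{i-1}$, within $2^{-i}$ of some $d_n$ with $n\ge i$, and with $\operatorname{dist}(y_i,W_i)>1/3$.
- By (F4), choose $k_i$ annihilated by $W_i$, with $k_i(y_i)=1$ and $|k_i|\le3$.

Let $V$ be the span of all $t_m$, $y_i$ and $z_n$. Properties (G1)–(G4) follow from these choices. ∎

Fix a basis $(u_m)$ of $V$. We say that an oracle *computes the system* if it computes the following data uniformly: the norms $|\cdot|$ of rational combinations of the $u_m$; the finite coordinate lists of $y_i$ and $z_n$; the numbers $k_i(u_m)$ and $g_j(u_m)$; and, for each $m$, a bound on the indices $i$ with $k_i(u_m)\ne0$. These data are countable, so such an oracle exists.

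**Proposition 1.** *Suppose $X$ carries a system as in Lemma 5, and $Z$ computes it. Then there is a platform with oracle $Z$ on which some admissible source is fitted by no linear classifier, and no analyzer stabilizes on all admissible sources.*

*Proof.* Let the integer $C\ge1$ bound the norms of all $y_i,z_n,k_i,g_j$.

*Step 1: The schedule.* We give each program one pending challenge at a time; a similar schedule is used in [13]. Fix a computable pairing bijection with $\langle r,s\rangle\ge s$. An index $i=\langle r,s\rangle$ *belongs to* $r$ and has weight $\delta_i:=2^{-r}$.

At stage $0$, all indices $\langle r,0\rangle$ are *open*. At stage $s\ge1$, consider for each $r$ its open index $i$. If $\psi_r(i)$ halts within $s$ steps, *close* $i$, set
$$s(i):=s,\qquad\sigma_i:=-\psi_r(i),$$
and open $\langle r,s\rangle$.

Let $O_s$ and $A_s$ be the sets of open and closed indices after stage $s$. They are uniformly decidable. Let $A:=\bigcup_sA_s$, and let $O$ be the set of indices that are opened and never closed. At most one index in $O$ belongs to each $r$, so $\sum_{i\in O}\delta_i\le2$. If $\psi_r$ is total, infinitely many indices in $A$ belong to $r$.

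*Step 2: The shear.* For $u\in V$, define
$$Tu:=u+\sum_{i\in A}\sigma_i\delta_ik_i(u)\,z_{s(i)},$$
and define $T_s$ in the same way with $A_s$ in place of $A$. The sums are finite by (G3). By (G2), $(T-I)^2=0$, so $T$ is a linear bijection of $V$. It need not be bounded. Moreover,
$$k_i(Tu)=k_i(u),\qquad Tz_n=z_n,\qquad
Ty_i=\begin{cases}y_i+\sigma_i\delta_iz_{s(i)},&i\in A,\\ y_i,&i\notin A.\end{cases}\tag{6}$$

*Step 3: The platform.* Put
$$p_s(u):=|T_su|+C\sum_{i\in O_s}\delta_i|k_i(u)|.$$
This is uniformly computable for rational combinations $u$ of the basis. For such $u$, compute $s_0$ with $k_i(u)=0$ for all $i>s_0$.

We claim that $p_{s+1}(u)\le p_s(u)$ for $s\ge s_0$. An index opened at stage $s+1$ exceeds $s_0$ and contributes nothing. An index $i$ closed at that stage increases the first term by at most $C\delta_i|k_i(u)|$, and removes exactly this amount from the second term. This proves the claim.

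Consequently, the norm
$$p(u):=\lim_sp_s(u)=|Tu|+C\sum_{i\in O}\delta_i|k_i(u)|$$
is computable from above. By the first identity in (6),
$$|Tu|\le p(u)\le(1+2C^2)|Tu|.$$
By (G4), the numbers $g_j(Tu_m)=g_j(T_ju_m)$ are uniformly computable, and
$$|Tu|\le\sup_j|g_j(Tu)|\le C|Tu|.$$
Lemma 4, applied to $p$ and the functionals $2(1+2C^2)\,g_j\circ T$, gives a computable norm $N$ equivalent to $u\mapsto|Tu|$.

Define $e_m:=Tu_m$ and $\|Tu\|:=N(u)$. This norm is equivalent to $|\cdot|$ on the dense subspace $T(V)=V$, so it extends to an equivalent norm on $X$. We have obtained a platform with oracle $Z$.

The coordinates of $z_n=Tz_n$ and $Ty_i$ in the basis $(e_m)$ are those of $z_n$ and $y_i$ in the basis $(u_m)$. Hence $(z_n)$ and $(Ty_i)$ are computable sequences on this platform. They are bounded by (6). After dividing the norm by an integer, we may assume that they lie in $B$.

*Step 4: No linear classifier.* Let $S$ list $(z_n,1)$ and $(-z_n,-1)$ for all $n$. It is admissible because $v_*(z_n)\ge1$. Suppose a linear classifier $(v-w,\eta)$ fits $S$. Adding the two inequalities for $\pm z_n$ gives $v(z_n)\ge\eta$ for all $n$.

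Map each $i$ to the sign of a computed rational $2^{-i}$-approximation of $v(Ty_i)$. This is a total computable function, say $\psi_r$, and $\psi_r(i)v(Ty_i)\ge-2^{-i}$. For the infinitely many closed indices $i$ belonging to $r$, (6) gives
$$2^{-i}\ge\sigma_iv(Ty_i)=\sigma_iv(y_i)+2^{-r}v(z_{s(i)})\ge2^{-r}\eta-|v(y_i)|.$$
Since $y_i\to0$ weakly, this is impossible for large $i$.

*Step 5: No stabilizing analyzer.* Let $S_r$ list, with repetitions, the examples $(z_0,1)$, $(-z_0,-1)$, and $(Ty_i,\sigma_i)$ for all closed $i$ belonging to $r$. A program for $S_r$ is computable from $r$. By (G1) and (6), these indices satisfy $\sigma_iv_*(Ty_i)\ge2^{-r}$. Hence every $S_r$ is admissible.

Fix an analyzer. By the recursion theorem, there is $r$ such that $\psi_r(i)$ is computed as follows. Run the analyzer on the program for $S_r$. In parallel for all $n\ge i$, run its $n$th printed program on the computable name of $Ty_i$, and return the first label obtained.

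Suppose the output equals a fixed classifier from position $n_0$ on. Then $\psi_r$ is total, so some closed index $i\ge n_0$ belongs to $r$. On $Ty_i$ the classifier returns $\psi_r(i)$, whereas the label is $\sigma_i=-\psi_r(i)$. Thus the analyzer does not stabilize on $S_r$. ∎

*Proof of Theorem 5.* Suppose $X$ is reflexive. Pointwise convergence on $\mathfrak A\subset X^*\oplus\mathbb R$ is then weak convergence. The norm closure of the sequence in Lemma 1 is convex, hence weakly closed, and therefore equals $\mathfrak A$. Lemma 3 gives 2), which implies 3) and 4).

Suppose $X$ is not reflexive. Apply Theorem 2 if $X\supseteq\ell_1$, and Lemma 5 with Proposition 1 otherwise. In both cases we obtain a platform on which no analyzer stabilizes on all admissible sources, and an admissible source $S$ fitted by no linear classifier. Thus 3) fails.

To refute 4), we must also exclude hyperplanes that separate with zero margin. Choose a rational $0<\varepsilon<\min(1,\gamma(S))$. Let $S'$ list $((x_n+q)/2,\,l_n)$ for all $n$ and all rational points $q$ with $\|q\|<\varepsilon$. Then $\gamma(S')\ge(\gamma(S)-\varepsilon)/2>0$.

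Suppose $(v,w)$ is a computable separating hyperplane for $S'$. Both labels occur, so $v\ne0$. Taking the infimum over $q$ gives
$$l_n\big(v(x_n)-2w\big)\ge\varepsilon\|v\|\qquad(n\in\mathbb N).$$
Hence a linear classifier fits $S$, a contradiction. ∎

The phenomenon already occurs on ordinary Turing machines.

**Corollary 2.** *There is a digital platform for $c_0$ on which every admissible source has a zero-error classifier, some admissible source has no computable separating hyperplane, and no analyzer stabilizes on all admissible sources.*

*Proof.* Let $c$ be the space of convergent sequences. The space $c\oplus_\infty c_0$ is isomorphic to $c_0$. In it, take
$$z_n:=(\mathbf 1_{\{j:\,j>n\}},0),\qquad y_i:=(0,\mathbf 1_{\{i\}}),$$
$$v_*(x,y):=\lim_jx_j,\qquad k_i(x,y):=y(i),\qquad g_{2j}(x,y):=x_j,\qquad g_{2j+1}:=k_j.$$
Let $V$ have the basis consisting of $(\mathbf 1,0)$ and all $z_n,y_i$. This system satisfies (G1)–(G4) and is computable without an oracle. Proposition 1 and the construction of $S'$ above give the two negative statements. Since $c_0\not\supseteq\ell_1$, Theorem 2 gives the positive one. ∎

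## IX. Conclusion and Additional Remarks

The conditions we found form the chain
$$\text{superreflexive}\ \Longrightarrow\ \text{reflexive}\ \Longrightarrow\ \text{separable dual}\ \Longrightarrow\ \text{no copy of }\ell_1.$$
No implication reverses, as shown respectively by $(\bigoplus_n\ell_1^n)_{\ell_2}$, by $c_0$, and by James's tree space [18]. The corresponding guarantees for zero-error classification are therefore all different.

The scope of the statements matters. The negative parts of Theorems 2, 4 and 5 use an oracle to compute a geometric witness in an arbitrary space, and the defeated algorithms have the same oracle. For the examples in $\ell_1$ and $c_0$, and throughout Theorem 3, no additional oracle is needed. The quantifier over presentations in Theorem 5 cannot be dropped, since the standard presentation of $c_0$ satisfies the hypothesis of Lemma 3. None of the positive results bounds the running time.

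For the integrity assessment proposed in [1], the results have two consequences. First, access to the source code of the data generator changes none of the criteria for training. Second, the severity of the obstruction depends on the feature space. In Euclidean space of fixed dimension, about $\log_2\log_2(1/\gamma)$ bits of auxiliary information remove it, and in $\ell_2$ about $2\log_2(1/\gamma)$ bits do. In a computable copy of $c_0$, a correct program exists but may have to be nonlinear, although the data are linearly separable with a margin. In $\ell_1$, there may be no zero-error classifier at all.
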